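# The solution update in LSQR can lose a fixed fraction of the digits for discrete ill-posed problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li's mixed precision LSQR performs the Givens rotations in double precision, and updates the solution in lower precision provided that a certain condition number stays moderate. We determine how far this analysis can be improved. For nearly orthonormal Lanczos vectors and $k\mathbf u\le 1/100$, we show that $k$ steps of the whole updating procedure with roundoff unit $\mathbf u$ have relative error $O(k\mathbf u)$, with no condition number. We then take exact Lanczos data for singular values $i^{-\alpha}$ with $\alpha>1/2$, Picard exponent $\beta>1/(2\alpha)$, and white noise. Let $\gamma=(1+\alpha)(\beta-\frac1{2\alpha})$. With probability at least $0.99$, the best iterate computed with rounding to nearest has an error of exact order $\mathbf u^{\gamma/(1+\gamma)}$ in the worst case over the right singular vectors, as long as this quantity is small and exceeds a constant multiple of the best truncated SVD error. For random singular vectors, the rounding of the stored iterate alone gives the same lower bound in mean square, at each step up to a fixed fraction of the iteration count set by the noise. We also prove lower bounds for all deterministic procedures that update the vectors entry by entry.

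## 1 Introduction

Low precision formats save time and memory. Inverse problems are natural candidates for them, because noise already limits the accuracy of the result. Consider a discrete linear ill-posed problem
$$Ax=b,\qquad b=b_{ex}+e,\qquad b_{ex}=Ax_{ex},\tag{1.1}$$
where $A\in\mathbb R^{m\times n}$, $m\ge n$, has singular triplets $(\sigma_i,u_i,v_i)$, and put $V=(v_1,\dots,v_n)$. LSQR [2] regularizes (1.1) by early stopping. It consists of the Lanczos bidiagonalization and an updating procedure, which forms the iterates $x_k$ by Givens rotations and two vector recurrences.

Li [1] studied the precision needed in each part. For the rotations, [1] derives an error bound that grows with the squared condition number of the bidiagonal matrix, and concludes that they need double precision. For the vector recurrences with roundoff unit $\bar{\mathbf u}$, Theorem 4.1 of [1] gives, to first order,
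$$\|\hat x_k-x_k\|\le \sqrt k\,\big[1+(2+2\sqrt k+k)\,\kappa(\widehat R_k)\big]\,\bar{\mathbf u}\,\|x_k\|.\tag{1.2}$$
Here $\widehat R_k$ is the triangular factor scaled to unit diagonal, whose condition number is observed to be moderate in experiments. This suggests that $\bar{\mathbf u}$ only has to be somewhat smaller than the desired accuracy.

Related work treats the backward error of the bidiagonalization [3], mixed precision Tikhonov regularization [4], and the attainable accuracy and required precision of conjugate gradients (CG) [5, 6]. Stagnation under rounding to nearest is known in summation and time stepping [7, 8]. We know of no earlier lower bound for the effect of the LSQR update on the regularized solution.

We first replace (1.2) by a bound of order $k\bar{\mathbf u}$, which holds even when the rotations use the low precision (Theorem 3.1). We then turn to the moderately and mildly ill-posed model of [1],
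$$\sigma_i=i^{-\alpha},\qquad |u_i^Tb_{ex}|=\sigma_i^{1+\beta},\qquad e\sim N(0,\eta^2I).\tag{1.3}$$
We assume $\alpha>1/2$ and $\alpha\beta>1/2$, so that $\|x_{ex}\|$ is of order one. We also assume $\sigma_n^{1+\beta}\le\eta\le1$, so that the noise eventually dominates the Picard coefficients. Put
$$\mu=\beta-\frac1{2\alpha},\qquad \gamma=(1+\alpha)\mu,\qquad \epsilon_*=\eta^{\mu/(1+\beta)}.$$
The number $\epsilon_*$ is the order of the best truncated SVD error. For exact Lanczos data, and with probability at least $0.99$, the computed iterates reach this order of accuracy for every $V$ if and only if
$$\bar{\mathbf u}=O\big(\epsilon_*^{\,1+1/\gamma}\big).\tag{1.4}$$
Above this threshold, the worst-case error of the best computed iterate has order $\bar{\mathbf u}^{\gamma/(1+\gamma)}$ (Theorem 4.1). The lower bound concerns actual rounding to nearest, not rounding errors chosen by an adversary. Theorem 4.2 gives a version for random $V$.

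Section 2 fixes the notation and Section 3 proves the condition-free bound. Section 4 establishes (1.4). Section 5 treats other deterministic updating procedures, and Section 6 concludes.

## 2 Preliminaries

### 2.1 LSQR and its updating procedure

The Lanczos bidiagonalization produces orthonormal vectors $p_j$ and $q_j$ with $\beta_1p_1=b$ and $Aq_j=\alpha_jp_j+\beta_{j+1}p_{j+1}$. We assume $\alpha_j,\beta_j>0$ up to the step considered.

Several quantities in LSQR alternate in sign. We multiply $q_j,w_j,\bar\rho_j,c_j,\phi_j$ by $(-1)^{j-1}$, which is exact in floating point. Starting from $\bar\rho_1=\alpha_1$ and $\bar\phi_1=\beta_1$, the scalar part of the updating procedure becomes
$$\begin{aligned}
&\rho_i=(\bar\rho_i^2+\beta_{i+1}^2)^{1/2},&&c_i=\bar\rho_i/\rho_i,&&s_i=\beta_{i+1}/\rho_i,\\
&\theta_{i+1}=s_i\alpha_{i+1},&&\bar\rho_{i+1}=c_i\alpha_{i+1},&&t_i=\theta_{i+1}/\rho_i,\\
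&\phi_i=c_i\bar\phi_i,&&\bar\phi_{i+1}=s_i\bar\phi_i,&&z_i=\phi_i/\rho_i .
\end{aligned}\tag{2.1}$$
With $x_0=0$ and $w_1=q_1$, the vector part is
$$x_i=x_{i-1}+z_iw_i,\qquad w_{i+1}=q_{i+1}+t_iw_i.\tag{2.2}$$

Let $\chi_j=\rho_j\phi_j=\bar\rho_j\bar\phi_j$. Then $t_j=\chi_{j+1}/\chi_j$ and $z_j=\phi_j^2/\chi_j$. Writing $Q$ for the matrix with columns $q_j$, we get
$$w_i=\sum_{j\le i}\frac{\chi_i}{\chi_j}q_j,\qquad x_k=Qy_k,\qquad y_k=\sum_{i\le k}d_i,\qquad d_i=\phi_i^2\,(\chi_1^{-1},\dots,\chi_i^{-1},0,\dots,0)^T.\tag{2.3}$$
This expansion with positive coefficients goes back to Hestenes and Stiefel [9].

In exact arithmetic the residuals $r_j=b-Ax_j$ satisfy [2]
$$A^Tr_{j-1}=\chi_jq_j,\qquad \|r_{j-1}\|^2-\|r_j\|^2=\phi_j^2,\qquad r_j^Tb=\|r_j\|^2.\tag{2.4}$$
Also $r_j=P(AA^T)b$, where the residual polynomial $P$ minimizes the norm of this vector subject to $\deg P\le j$ and $P(0)=1$.

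### 2.2 Finite precision computing

We use binary floating point arithmetic with rounding to nearest, and disregard overflow and underflow. Each operation, square root or conversion has relative error at most the roundoff unit $\mathbf u$. In a *binade* $[2^\nu,2^{\nu+1}]$, the floating point numbers are the multiples of $\Delta=2^{\nu+1}\mathbf u$. We write
$$\operatorname{rd}_\Delta(a)=\Delta\lfloor a/\Delta+\tfrac12\rfloor,\qquad \operatorname{saw}_\Delta(a)=a-\operatorname{rd}_\Delta(a).$$
The function $\operatorname{rd}_\Delta$ is nondecreasing, and
$$|\operatorname{saw}_\Delta(a)|\le|a|,\qquad \int_0^T\operatorname{saw}_\Delta(a)\,da=\tfrac12\operatorname{saw}_\Delta(T)^2\ge0.\tag{2.5}$$
As in [1], the roundoff unit is $\tilde{\mathbf u}$ in (2.1) and $\bar{\mathbf u}$ in (2.2). Hats mark computed quantities, and $\mathbf e_j$ is the $j$-th coordinate vector.

## 3 Updating $x_k$ without double precision

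In this section the Lanczos data may be exact or computed. The symbols $x_k,t_i,z_i$ denote the exact results of (2.1)–(2.2) for these data. Since (2.1) contains no subtraction, we can follow relative errors, as Demmel and Kahan [10] did for the zero-shift QR algorithm.

**Lemma 3.1.** *Let $j\le i$ and $i\tilde{\mathbf u}\le1/100$. The products $\hat t_j\cdots\hat t_{i-1}$ and $\hat t_j\cdots\hat t_{i-1}\hat z_i$ have relative errors at most $52\,i\tilde{\mathbf u}$.*

*Proof.* Each rounding changes a logarithm by at most $u'=-\log(1-\tilde{\mathbf u})$. Let $a_l=\log(\hat{\bar\rho}_l/\bar\rho_l)$, so that $|a_1|\le u'$.

The number $(\bar\rho_l^2\exp(2a_l)+\beta_{l+1}^2)^{1/2}/\rho_l$ equals $\exp(\lambda_la_l)$ for some $\lambda_l\in[0,1]$. Counting roundings, including conversions of the inputs, gives
$$|\log(\hat\rho_l/\rho_l)-\lambda_la_l|\le3u',\qquad |a_{l+1}|\le(1-\lambda_l)|a_l|+6u'.$$
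The second inequality telescopes to $|a_i|+\sum_{l<i}\lambda_l|a_l|\le6iu'$. Hence $\sum_{l\le i}|\log(\hat\rho_l/\rho_l)|\le9iu'$. Now
$$t_l=\frac{\alpha_{l+1}\beta_{l+1}}{\rho_l^2},\qquad z_i=\frac{\bar\rho_i\beta_1}{\rho_i^2}\prod_{l<i}\frac{\beta_{l+1}}{\rho_l}.$$
In either product, each $\rho_l$ occurs at most three times and $\bar\rho_i$ at most once, and there are at most $8i$ further roundings. The logarithmic error is therefore at most $(27+6+8)iu'$. Finally, $\exp(41iu')-1\le52\,i\tilde{\mathbf u}$. ∎

**Theorem 3.1.** *Suppose that the singular values of $Q=(q_1,\dots,q_k)$ lie in $[0.9,1.1]$ and that $k\max\{\tilde{\mathbf u},\bar{\mathbf u}\}\le1/100$. Then*
$$\|\hat x_k-x_k\|\le k\,(28\,\bar{\mathbf u}+64\,\tilde{\mathbf u})\,\|x_k\|.$$

*Proof.* Define nonnegative vectors from the computed scalars by
$$\omega_1=\mathbf e_1,\qquad \omega_{i+1}=\mathbf e_{i+1}+\hat t_i\omega_i,\qquad \tilde y_i=\sum_{l\le i}\hat z_l\omega_l.$$
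For $j\le i$, the first $j$ entries of $\omega_i$ are those of $(\omega_i)_j\,\omega_j$. Thus, componentwise,
$$(\omega_i)_j\,\omega_j\le\omega_i,\qquad(\tilde y_i)_j\,\omega_j\le\tilde y_i,\qquad\tilde y_j\le\tilde y_i.\tag{3.1}$$
Let $\delta_j$ and $\zeta_j$ be the local errors made in forming $\hat w_j$ and $\hat x_j$. Then
$$\hat w_i=\sum_{j\le i}(\omega_i)_j(q_j+\delta_j),\qquad \hat x_i=\sum_{j\le i}(\tilde y_i)_j(q_j+\delta_j)+\sum_{j\le i}\zeta_j.$$

We show by induction that $\|\delta_j\|\le8\bar{\mathbf u}\|\omega_j\|$ and $\|\zeta_j\|\le8\bar{\mathbf u}\|\tilde y_j\|$. If this holds for $j\le i$, then (3.1) gives
$$\|\hat w_i-Q\omega_i\|\le8i\bar{\mathbf u}\|\omega_i\|,\qquad\|\hat x_i-Q\tilde y_i\|\le16i\bar{\mathbf u}\|\tilde y_i\|.\tag{3.2}$$
In particular $\|\hat w_i\|\le1.2\|\omega_i\|$ and $\|\hat x_i\|\le1.3\|\tilde y_i\|$. Each term in (2.2) is rounded at most three times, so
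$$\|\delta_{i+1}\|\le3.1\bar{\mathbf u}\,(1.1+1.2\,\hat t_i\|\omega_i\|)\le8\bar{\mathbf u}\|\omega_{i+1}\|.$$
This gives the first inequality of (3.2) for $i+1$. Consequently $\|\zeta_{i+1}\|\le3.1\bar{\mathbf u}(1.3+1.2)\|\tilde y_{i+1}\|$, which completes the induction. The first step is the same with $\hat w_0=\hat x_0=0$.

Each entry of $y_k$ is a sum of positive products of the kind in Lemma 3.1. Hence $\|\tilde y_k-y_k\|\le52k\tilde{\mathbf u}\|y_k\|$. Combine this with (3.2), $\|\tilde y_k\|\le1.52\|y_k\|$ and $\|y_k\|\le\|x_k\|/0.9$. ∎

The rotations can therefore run in the same precision as the vectors, however ill-conditioned the problem is. The remaining question is whether the factor $k$ affects the regularized solution.

## 4 Choice of computing precision for the updating procedure

We now assume the model (1.3) and exact Lanczos data. The constants $c,C$, and those hidden in $\lesssim$, $\gtrsim$ and $\asymp$, depend only on $\alpha$ and $\beta$.

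Almost surely the bidiagonalization runs for $n$ steps, so $Q$ is an $n\times n$ orthogonal matrix. We fix $u_i$, $\sigma_i$, $b$ and $V^Tx_{ex}$, and let $V$ vary. Then $Q=VQ_0$ with $Q_0$ fixed. All the scalars are independent of $V$, and so are
$$\xi=Q^Tx_{ex},\qquad \mathcal E_j=\|r_j\|^2-\|e\|^2 .$$

Put $b_i=u_i^Tb$, $e_i=u_i^Te$ and $h_*=\eta^{1/(1+\beta)}$. We will repeatedly use
$$\#\{i:\sigma_i\ge h\}\le h^{-1/\alpha},\qquad\sum_{\sigma_i<h}\sigma_i^a\lesssim h^{a-1/\alpha}\quad(0<h\le1),\tag{4.1}$$
for fixed exponents $a>1/\alpha$. The noise enters only through
$$\Xi=\sum_{\sigma_i\ge h_*}e_i^2+\Big|\sum_{\sigma_i<h_*}(b_i^2-e_i^2)\Big|+h_*^{-2}\sum_{\sigma_i<h_*}\sigma_i^2b_i^2 .$$
By (4.1),
$$\mathbb E\,\Xi\lesssim\eta^2h_*^{-1/\alpha}+h_*^{2+2\mu}+\eta h_*^{1+\mu}\lesssim h_*^{2+2\mu}.$$
By Markov's inequality, with probability at least $0.99$,
$$\Xi\le Ch_*^{2+2\mu}.\tag{4.2}$$
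From now on we fix a noise vector that satisfies (4.2) and causes no breakdown.

### 4.1 The exact iteration

For power-law spectra and exact data, CG rates are studied in [11, 12], and our test polynomial uses the deflation idea found there. For white noise, the optimal rate is obtained in [13] for interpolated iterates. We need estimates at each integer step, so we prove them directly.

**Lemma 4.1.** *There is $c_\star\in(0,1)$ such that, with $K=\lfloor c_\star\epsilon_*^{-1/\gamma}\rfloor$, we have $K<n$ and*
$$\mathcal E_\ell\asymp\ell^{-2\gamma-2\alpha-2},\qquad\|x_\ell-x_{ex}\|\lesssim\ell^{-\gamma}\qquad(1\le\ell\le K).$$

*Proof.* Since $\epsilon_*^{-1/\gamma}=h_*^{-1/(1+\alpha)}$ and $h_*\ge n^{-\alpha}$, we have $K<n$.

Let $h=c\,\ell^{-1-\alpha}$, with a small $c$ fixed in Step 1. By then taking $c_\star$ small, we make $h/h_*$ exceed any given constant. Let $P$ be the residual polynomial at step $\ell$, and put
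$$\Lambda=\max_{\lambda\in\mathbb C,\ |\lambda|\le h^2}|P(\lambda)|\ge1,\qquad H=\sum_{\sigma_i\ge h_*}P(\sigma_i^2)^2b_i^2 .$$

**Step 1: $H\gtrsim\Lambda^2h^{2+2\mu}$.** Let $\tau=\min\{1/2,\mu/36\}$, and define the disjoint sets
$$W_j=\{i:jh\le\sigma_i\le(j+\tau)h\},\qquad 1\le j\le\ell+1.$$
The set $W_j$ consists of the integers in a subinterval of $(0,n]$ of length at least $(\tau/\alpha)h^{-1/\alpha}(2j)^{-1-1/\alpha}$. For small $c$ this length is at least $2$. Therefore
$$|W_j|\,(jh)^{2+2\beta}\gtrsim h^{2+2\mu}j^{1+2\mu}.\tag{4.3}$$
If half of the indices in $W_j$ had $|e_i|>\sigma_i^{1+\beta}/2$, then (4.3) would contradict (4.2) for large $h/h_*$. So at least half of them have $|b_i|\ge(jh)^{1+\beta}/2$.

Among these indices choose one that minimizes $|P(\sigma_i^2)|$, and write its singular value as $\kappa_jh$, with $\kappa_j\in[j,j+\tau]$. If $H_j$ is the contribution of $W_j$ to $H$, then (4.3) gives
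$$|P(\kappa_j^2h^2)|\lesssim H_j^{1/2}h^{-1-\mu}j^{-1/2-\mu}.$$

We interpolate $P$ at these $\ell+1$ nodes. For $|\lambda|\le h^2$, the Lagrange polynomials satisfy
$$|L_j(\lambda)|\le\prod_{i\ge1}(1+i^{-2})\prod_{i\le\ell+1,\ i\ne j}|1-\kappa_j^2/\kappa_i^2|^{-1}.$$
If $\kappa_i=i$ for all $i$, the last product equals $2\binom{2\ell+2}{\ell+1+j}\big/\binom{2\ell+2}{\ell+1}\le2$.

Now move the nodes linearly, in unit time, from the integers to their actual positions. The derivative of $\log|1-\kappa_j^2/\kappa_i^2|$ has modulus at most
$$\frac{2\tau\kappa_j}{\kappa_i|\kappa_i-\kappa_j|}\le\frac{6\tau j}{i\,|i-j|}.$$
The sum of these bounds over $i\ne j$ is at most $18\tau(1+\log j)$. Thus $|L_j(\lambda)|\lesssim j^{\mu/2}$. By the Cauchy–Schwarz inequality,
$$\Lambda\lesssim h^{-1-\mu}\sum_jj^{-(1+\mu)/2}H_j^{1/2}\lesssim h^{-1-\mu}H^{1/2}.$$

**Step 2: the residual.** We have $\mathcal E_\ell=\sum_{i\le n}(P(\sigma_i^2)^2b_i^2-e_i^2)$. The Schwarz lemma gives
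$$|1-P(\lambda)|\le2\Lambda|\lambda|/h^2\qquad(|\lambda|\le h^2).\tag{4.4}$$
Use (4.4) and $P^2\ge2P-1$ in the terms with $\sigma_i<h_*$. This gives $\mathcal E_\ell\ge H-5\Lambda\Xi$. By Step 1 and (4.2), it follows that $\mathcal E_\ell\ge H/2$ when $h/h_*$ is large.

For the upper bound, let $a=\lceil1+\beta\rceil$ and $l=\lfloor\ell/(a+1)\rfloor$. If $l=0$, take $P_0=1$. Otherwise take
$$P_0(\lambda)=F_l(\lambda/\sigma_l^2)^a\prod_{i\le l}(1-\lambda/\sigma_i^2),\qquad F_l(\sin^2\varphi)=\Big(\frac{\sin l\varphi}{l\sin\varphi}\Big)^2 .$$
Here $F_l$ is a polynomial of degree $l-1$, so $\deg P_0\le\ell$ and $P_0(0)=1$. In both cases
$$0\le P_0(\sigma_i^2)\le\min\{1,(Ch/\sigma_i)^{1+\beta}\}.$$
The minimal residual property and (4.1) give
$$\mathcal E_\ell\le2\sum_iP_0(\sigma_i^2)^2\sigma_i^{2+2\beta}+\Xi\lesssim h^{2+2\mu}.$$
We conclude that $\mathcal E_\ell\asymp H\asymp h^{2+2\mu}$ and $\Lambda\lesssim1$.

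**Step 3: the error.** The components of $x_\ell-x_{ex}$ in the basis $v_i$ are $(e_i-P(\sigma_i^2)b_i)/\sigma_i$. Those with $\sigma_i\ge h$ contribute at most $2h^{-2}(\Xi+H)\lesssim h^{2\mu}$ to the squared norm.

For $\sigma_i<h$, (4.4) gives $|v_i^Tx_\ell|\lesssim\sigma_i|b_i|/h^2$. These components contribute at most a constant times
$$h^{-4}\sum_{\sigma_i<h}\sigma_i^2b_i^2+\sum_{\sigma_i<h}\sigma_i^{2\beta}\lesssim h^{2\mu},$$
by (4.1) and (4.2). Finally, $h^\mu\asymp\ell^{-\gamma}$. ∎

A convergence rate alone does not exclude that the progress is made in a few large steps, which rounding would hardly affect. The next lemma shows that a fixed share of it comes from many small steps.

**Lemma 4.2.** *Let $1\le\ell\le K/4$. All but at most $\ell/2$ of the indices $j\in(\ell,4\ell]$ satisfy*
$$\phi_j^2\asymp\mathcal E_\ell/\ell,\qquad\chi_j\asymp\mathcal E_\ell\,\ell^{\gamma+1/2},\qquad\xi_j\asymp\ell^{-\gamma-1/2}.\tag{4.5}$$
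*Moreover $\xi_1\asymp1$ and $\chi_1\gtrsim1$.*

*Proof.* By (2.4),
$$\chi_j\xi_j=r_{j-1}^Tb_{ex}=\|r_{j-1}\|^2-r_{j-1}^Te\ge\tfrac12\mathcal E_{j-1}.\tag{4.6}$$
We bound the three factors of $\chi_j\xi_j=\rho_j\phi_j\xi_j$ from above. First,
$$\sum_{\ell<j\le4\ell}\phi_j^2\le\mathcal E_\ell,\qquad \sum_{j>\ell}\xi_j^2\le\|x_\ell-x_{ex}\|^2\lesssim\ell^{-2\gamma}.$$
So, with at most $\ell/4$ exceptions, $\phi_j^2\le8\mathcal E_\ell/\ell$ and $|\xi_j|\lesssim\ell^{-\gamma-1/2}$.

Next, $\rho_j\le\|Aq_j\|$, and the vectors $Aq_j$ with $j$ of the same parity are orthogonal. By the minimax principle, at most $2(i-1)$ indices have $\rho_j>\sigma_i$. Taking $i=\lceil\ell/8\rceil$ gives $\rho_j\lesssim\ell^{-\alpha}$, with at most $\ell/4$ further exceptions.

By Lemma 4.1, the product of the three upper bounds has order $\mathcal E_\ell$. The right-hand side of (4.6) has the same order. Hence each upper bound is attained up to a constant, which proves (4.5).

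For $j=1$ we have $\chi_1=\rho_1\phi_1\le\mathcal E_0^{1/2}$, $|\xi_1|\lesssim1$ and $\mathcal E_0\ge\mathcal E_1\gtrsim1$. The last two claims now follow from (4.6). ∎

We call the indices satisfying (4.5) *regular*. Each of $(\ell,2\ell]$, $(2\ell,3\ell]$ and $(3\ell,4\ell]$ contains at least $\ell/2$ of them.

**Remark 4.1.** Up to the signs of rows and columns, $(\widehat R_k^{-1})_{ji}=\chi_i/\chi_j$ for $j\le i$. The regular $j\in(\ell,2\ell]$ and $i\in(2\ell,3\ell]$ give a block whose entries all have order one. Hence $\kappa(\widehat R_k)\gtrsim k$ for $k\le K$. On this model, the right-hand side of (1.2) is thus at least of order $k^{5/2}\bar{\mathbf u}$.

### 4.2 The best computed iterate

**Theorem 4.1.** *Assume (1.3), (4.2) and exact Lanczos data, and let $\tilde{\mathbf u}\le\bar{\mathbf u}\le c$.*

*(a) For every $V$,*
$$\min_k\|\hat x_k-x_{ex}\|\lesssim\epsilon_*+\bar{\mathbf u}^{\gamma/(1+\gamma)}.$$

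*(b) If $\bar{\mathbf u}\ge C\epsilon_*^{1+1/\gamma}$, there is a $V$, depending on the data and the precisions, such that*
$$\min_{0\le k\le n}\|\hat x_k-x_{ex}\|\gtrsim\bar{\mathbf u}^{\gamma/(1+\gamma)}.$$

*Proof.* (a) Apply Theorem 3.1 and Lemma 4.1 with $k=\min\{K,\lfloor\bar{\mathbf u}^{-1/(1+\gamma)}\rfloor\}$. If $K=0$, then $\epsilon_*\gtrsim1$ and $\hat x_0=0$ suffices.

(b) Let $\ell=\lfloor c'\bar{\mathbf u}^{-1/(1+\gamma)}\rfloor$ and $\mathcal E=\mathcal E_\ell$. We fix $c'$ in Step 1, and a large integer $M\ge4$ at the end. By choosing $c$ and $C$ last, we may assume that $\ell$ is large and $M\ell\le K$.

**Step 1: early iterates.** For $k\le\ell$, Lemma 4.2 gives
$$\|x_k-x_{ex}\|^2\ge\sum_{j>\ell}\xi_j^2\gtrsim\ell^{-2\gamma}.$$
Theorem 3.1 gives $\|\hat x_k-x_k\|\lesssim\ell\bar{\mathbf u}\le c'^{\,1+\gamma}\ell^{-\gamma}$. For a small $c'$, the claim follows for these $k$ and every $V$. From now on $\bar{\mathbf u}\asymp\ell^{-1-\gamma}$.

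**Step 2: the first row of $Q$.** By the choice of $V$, this row can be any unit vector $g^T$. The first entry of $x_{ex}$ is then $g^T\xi$. The first entry $X_k$ of $\hat x_k$ depends only on $g_1,\dots,g_k$ and the scalars.

Choose $g_1\in(\frac14,\frac12]$ so that $g_1\xi_1$ is the midpoint of a binade. Since $\xi_1\asymp1$, the spacing in this binade is $\Delta\asymp\bar{\mathbf u}$.

Let $\delta=\ell^{-\gamma/2}$, and define a sequence $\psi_j$ as follows.

- It is $0$ for $j\le\ell$.
- It rises to $1$ by equal jumps at the regular indices of $(\ell,2\ell]$.
- It falls to $-\delta$ by equal jumps at the regular indices of $(3\ell,4\ell]$.
- It has no other jumps.

Put $f_j=\chi_j(\psi_j-\psi_{j-1})$. By (2.3) and (4.5),
$$f^Td_i=\psi_i\phi_i^2,\qquad\|f\|\lesssim\mathcal E\ell^\gamma.$$
Take $\Psi=c''\ell^{-\gamma}/\mathcal E$. Here $c''$ is so small that $\Psi\|f\|\le1/2$ and $4\Psi\phi_i^2<\Delta$ for all regular $i$.

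For $\ell<i\le4\ell$ let $a_i=(\psi_i+\delta)\phi_i^2\ge0$, and put
$$D(s)=\sum_{\ell<i\le4\ell}\operatorname{saw}_\Delta(sa_i).$$
By (2.5), each term has a nonnegative mean over $s\in[0,\Psi]$. For regular $i\in(2\ell,3\ell]$, the term equals $sa_i$ on the whole interval. The mean of $D$ is therefore $\gtrsim\Psi\mathcal E$, and we can fix $s\in[0,\Psi]$ with
$$D(s)\gtrsim\ell^{-\gamma}.\tag{4.7}$$
Since $D(s)\le s\sum a_i\le2s\mathcal E$, we have $s\asymp\Psi\asymp\ell^{\gamma+2\alpha+2}$. Now set
$$g=g_1\mathbf e_1+\varsigma\,(sf-g'\mathbf e_n),$$
where $g'\ge0$ makes $\|g\|=1$. The value $X_\ell$ depends only on $g_1$, so we can choose the sign $\varsigma=\pm1$ such that
$$\varsigma\,(g_1\xi_1-X_\ell)\ge0.\tag{4.8}$$

**Step 3: the computed entry.** Let $\ell<i\le4\ell$. Expand the rounded recurrence (2.2) and use Lemma 3.1. The first entry of $\hat w_i$ is
$$\chi_i\sum_{j\le i}\frac{g_j}{\chi_j}\big(1+O(\ell\bar{\mathbf u})\big)=\chi_i\,s\,\big(\varsigma\psi_i+O(\ell^{-\gamma})\big).$$
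Here we used $g_1/\chi_1\lesssim1$ and the fact that $\psi$ has total variation at most $3$. The first entry of the computed product $\hat z_i\hat w_i$ has the same form, with $\phi_i^2$ in place of the factor $\chi_i$.

For large $\ell$, the terms $O(\ell^{-\gamma})$ are at most $\delta$ in modulus. Hence $\varsigma$ times the computed increment is at most $sa_i$. Also, $\varsigma$ times the first entry of $\hat w_{4\ell}$ is nonpositive.

By Theorem 3.1 and Lemma 4.1, $X_i=g^T\xi+O(\ell^{-\gamma})=g_1\xi_1+O(\ell^{-\gamma})$ for $\ell\le i\le4\ell$. These numbers lie in the interior of the chosen binade. Therefore
$$\varsigma(X_i-X_{i-1})\le\operatorname{rd}_\Delta(sa_i)\qquad(\ell<i\le4\ell),$$
and the right-hand sides are nonnegative.

For $i>4\ell$ we have $\varsigma g_i\le0$, and the computed scalars are nonnegative. So $\varsigma$ times the first entry of $\hat w_i$ stays nonpositive. Since rounding is monotone, $\varsigma X_i$ does not increase any more. Thus
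$$\varsigma(X_k-X_\ell)\le s\sum_ia_i-D(s)\qquad(\ell\le k\le n).\tag{4.9}$$

**Step 4: the exact entry.** We have $f^Ty_{M\ell}=\sum_{i\le M\ell}\psi_i\phi_i^2\ge\sum_ia_i-\delta\mathcal E$. The last entry of $y_{M\ell}$ is zero, and $\|sf-g'\mathbf e_n\|\le1$. Hence
$$\varsigma(g^T\xi-g_1\xi_1)\ge s\sum_ia_i-\delta\Psi\mathcal E-\|\xi-y_{M\ell}\|.$$
Together with (4.8) and (4.9), this gives
$$\varsigma(g^T\xi-X_k)\ge D(s)-\delta\Psi\mathcal E-\|x_{M\ell}-x_{ex}\|\qquad(\ell\le k\le n).$$
The second term is $o(\ell^{-\gamma})$, and the third is $O(M^{-\gamma}\ell^{-\gamma})$. The constant in (4.7) does not depend on $M$. So the right-hand side is $\gtrsim\ell^{-\gamma}$ for a large $M$. ∎

Theorem 4.1 proves (1.4). For example, the integral equation behind the test problem `deriv2` in [1] has decay exponents $\alpha=2$ and $\beta=1/2$. For the model with these exponents, $\gamma=3/4$. The worst-case error floor is then of order $\bar{\mathbf u}^{3/7}$, and the threshold for $\bar{\mathbf u}$ is of order $\epsilon_*^{7/3}$.

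In general $\epsilon_*^{1+1/\gamma}\ge\eta$. So any precision that satisfies the condition of [1, Theorem 3.1] for the bidiagonalization also satisfies (1.4).

### 4.3 Random singular vectors

Linear growth of rounding errors is often regarded as a feature of contrived examples. Here it also occurs on average, and it needs only the rounding of the stored iterate.

**Theorem 4.2.** *Assume (1.3), (4.2) and $C\epsilon_*^{1+1/\gamma}\le\bar{\mathbf u}\le c$. Let $V$ be Haar distributed. Let $\hat x_i$ be obtained by rounding $\hat x_{i-1}+z_iw_i$ to nearest, all other computations being exact. Then for every fixed $k\le K$,*
$$\big(\mathbb E_V\|\hat x_k-x_{ex}\|^2\big)^{1/2}\gtrsim\bar{\mathbf u}^{\gamma/(1+\gamma)}.$$

*Proof.* Let $\ell=\lfloor\bar{\mathbf u}^{-1/(1+\gamma)}\rfloor$. As before, we may assume that $\ell$ is large and that $M\ell\le K$ for a large constant $M$.

**Step 1: the increments.** By (4.6), $\chi_j^{-1}\le2\xi_j/\mathcal E_j$ for $j\le K$. Sum over dyadic ranges, using Lemma 4.1 and $\sum_{j>l}\xi_j^2\lesssim l^{-2\gamma}$. For $i\le K$ this gives
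$$\sum_{j\le i}\chi_j^{-2}\lesssim i^{-2\gamma}\mathcal E_i^{-2},\qquad 0\le\sum_{j\le i}\xi_j/\chi_j\lesssim i^{-2\gamma}\mathcal E_i^{-1}.\tag{4.10}$$
The first bound, (2.3) and another dyadic summation yield
$$\|d_i\|\lesssim i^{-\gamma}\phi_i^2/\mathcal E_i,\qquad\sum_{\ell<i\le K}\|d_i\|\lesssim\ell^{-\gamma}.\tag{4.11}$$

Let $\xi'$ be the component of $(\xi_1,\dots,\xi_\ell,0,\dots,0)^T$ orthogonal to $d_\ell$. Then $\xi'\perp d_i$ for all $i\ge\ell$. Lemma 4.2, applied with $\lfloor\ell/4\rfloor$, shows that $\sum_{j\le\ell}\chi_j^{-2}\gtrsim\ell^{-2\gamma}\mathcal E_\ell^{-2}$. The second bound in (4.10) now gives $\|\xi-\xi'\|\lesssim\ell^{-\gamma}$.

Let $f$ be the unit vector with equal positive entries at the regular indices of $(\ell,2\ell]$ and zeros elsewhere. Then $f\perp\xi'$, and $f^Td_i\ge0$ for all $i$. For regular $i\in(2\ell,3\ell]$, (4.5) and (4.11) give
$$f^Td_i\asymp\|d_i\|\asymp\ell^{-1-\gamma}\asymp\bar{\mathbf u}.\tag{4.12}$$

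**Step 2: the bias of one rounding.** Let $g^T$ be $\sqrt n$ times the first row of $Q$, and let $X_i$ be $\sqrt n$ times the first entry of $\hat x_i$. The vector $g$ is uniform on a sphere, with $\mathbb E\,gg^T=I$ and $\mathbb E(g^Ta)^4\le3\|a\|^4$. By the symmetry between rows,
$$\mathbb E\|\hat x_k-x_{ex}\|^2=\mathbb E(g^T\xi-X_k)^2.$$

The rounding error $\varepsilon_i=X_{i-1}+g^Td_i-X_i$ satisfies $|\varepsilon_i|\le|g^Td_i|$, because the previous value is a candidate for the nearest one. For $i\le\ell$, a change of the signs of $g_{\ell+1},\dots,g_n$ shows that $\mathbb E[(g^Tf)\varepsilon_i]=0$.

Now let $\ell<i\le K$ and $Z=g^T\xi'$. All $o(\cdot)$ terms below are uniform in $i$ and $n$ as $\ell\to\infty$. Use Theorem 3.1 for the first $\ell$ steps and (4.11) for the later ones. With Lemma 4.1, this shows that $X_{i-1}-Z$ and $X_i-Z$ are $O(\ell^{-\gamma})$ in $L^2$.

The variable $Z$ has bounded density and bounded variance. So it lies within $\ell^{-\gamma/2}$ of one of the points $\pm2^\nu\sqrt n$ with probability $o(1)$. Hence, with probability $1-o(1)$, the numbers $X_{i-1}$, $X_i$ and $Z$ lie in the interior of the same scaled binade. On that event, almost surely,
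$$\varepsilon_i=\operatorname{saw}_\Delta(g^Td_i),\qquad\text{where }\Delta=\Delta(Z)\asymp\bar{\mathbf u}|Z|.$$
Both sides are always bounded in modulus by $|g^Td_i|$. By Hölder's inequality, replacing one by the other changes $\mathbb E[(g^Tf)\varepsilon_i]$ by $o(\|d_i\|)$.

The new expression depends only on the projection of $g$ onto a three-dimensional subspace. As $n\to\infty$, this projection converges in total variation to a standard Gaussian [14]. Since $n>\ell$ and the fourth moments are bounded, we may take $g$ Gaussian at a further cost of $o(\|d_i\|)$.

Then $Z$ is independent of $(g^Tf,g^Td_i)$. The conditional expectation given $Z$ equals $\vartheta(\|d_i\|/\Delta)\,f^Td_i$, where, for a standard normal $G$,
$$\vartheta(s)=s^{-1}\,\mathbb E[G\operatorname{saw}_1(sG)]=2\sum_{l\ge1}(-1)^{l+1}\exp(-2\pi^2l^2s^2).$$
The second equality follows from the Fourier series $\operatorname{saw}_1(a)=\sum_{l\ge1}(-1)^{l+1}\sin(2\pi la)/(\pi l)$.

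The function $\vartheta$ is continuous. It is positive, because the series alternates with decreasing terms. By dominated convergence it tends to $1$ as $s\to0$. We obtain
$$\mathbb E[(g^Tf)\varepsilon_i]=\vartheta_i\,f^Td_i+o(\|d_i\|),\qquad\vartheta_i\ge0,$$
with $\vartheta_i\gtrsim1$ for the indices in (4.12).

**Step 3: summation.** Put $N=\max\{k,M\ell\}$. By (4.11),
$$\mathbb E[(g^Tf)(g^T\xi-X_k)]=f^T(\xi-y_N)+\sum_{k<i\le N}f^Td_i+\sum_{\ell<i\le k}\vartheta_if^Td_i+o(\ell^{-\gamma}).$$
All terms in the two sums are nonnegative, and each index in (4.12) occurs in one of them. Together the sums are therefore $\gtrsim\ell^{-\gamma}$. The first term is $O(M^{-\gamma}\ell^{-\gamma})$. Take $M$ large and apply the Cauchy–Schwarz inequality. ∎

**Remark 4.2.** Suppose that the same storage step uses stochastic rounding [7]. The errors then have conditional mean zero, so $m_i=\mathbb E\|\hat x_i-x_i\|^2$ satisfies
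$$m_i\le m_{i-1}+\bar{\mathbf u}^2(\|x_i\|^2+m_{i-1}).$$
For $k\le\min\{K,\bar{\mathbf u}^{-2}\}$, the root mean square error is thus $O(k^{-\gamma}+\sqrt k\,\bar{\mathbf u})$. At a suitable $k$ it is $O(\epsilon_*+\bar{\mathbf u}^{2\gamma/(1+2\gamma)})$. So the rounding mode changes the exponent of the error floor.

## 5 Updating with a given number of bits per entry

One may try to avoid the loss by another number format or by compensated summation. We therefore consider all deterministic *entrywise procedures with $S$ bits*. For each row of $Q$, such a procedure reads the entries of that row once and in order. It keeps at most $S$ bits between steps, and produces its entry of $\hat x_k$ from these bits. Its rules may depend on the row, on the step, and on all data that are independent of $V$, including future scalars.

The next lemma is a continuous variant of the lower bounds for deterministic counting in [15, 16]. We take from those papers the idea of labelling a state by the extreme sums that lead to it.

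**Lemma 5.1.** *Let a deterministic machine with at most $N$ states per step read $a_0\in[-R,R]^d$ and then $a_1,\dots,a_L\in[-r,r]^d$. Suppose that its last state always determines $\sum a_j$ within $\delta$ in the maximum norm. Then*
$$\delta\ge\frac L{4d}\min\{r,\;R(2N)^{-1/d}\}.$$

*Proof.* Label each state reachable at step $j$ by the componentwise supremum of $a_0+\dots+a_j$ over the inputs that lead to it. Consider a run with labels $\Lambda_j$, and put $\Lambda_{-1}=0$.

The vectors $\zeta_j=\Lambda_j-\Lambda_{j-1}-a_j$ are nonnegative, because $a_j$ can be appended to every input that leads to the previous state. Their sum $\Lambda_L-\sum a_j$ is at most $2\delta$ in each component. Hence $\sum\|\zeta_j\|_\infty\le2d\delta$.

Let $h=R(2N)^{-1/d}$. At each step, the points at distance less than $h$ from a label fill at most half of $[-R,R]^d$. So some $a\in[-R,R]^d$ has distance at least $h$ from all labels at $L/2$ or more of the steps.

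Choose $a_0=a$, and obtain $a_j$ by clipping $a-\Lambda_{j-1}$ to $[-r,r]^d$. Then $\Gamma_j=\|\Lambda_j-a\|_\infty$ satisfies
$$\Gamma_0=\|\zeta_0\|_\infty,\qquad\Gamma_j\le\Gamma_{j-1}-\min\{\Gamma_{j-1},r\}+\|\zeta_j\|_\infty.$$
Summing gives $\frac L2\min\{h,r\}\le\sum_{j=0}^L\min\{\Gamma_j,r\}\le2d\delta$. ∎

**Theorem 5.1.** *Assume (1.3), (4.2), exact Lanczos data and $C\epsilon_*^{1+1/\gamma}\le2^{-S}\le c$. For every deterministic entrywise procedure with $S$ bits and every $k<n$, there is a $V$ such that*
$$\|\hat x_k-x_{ex}\|\gtrsim2^{-S\gamma/(1+\gamma)}.$$

*Proof.* Let $\ell=\lfloor2^{S/(1+\gamma)}\rfloor$. In the first row $g^T$ of $Q$, allow $|g_1|\le1/2$, and allow $|g_j|\le\ell^{-1/2}/2$ at the regular indices of $(\ell,2\ell]$. Use $g_n$ to make $\|g\|=1$, and set the other entries to zero.

By Lemma 4.2, the term $g_1\xi_1$ covers an interval $[-R,R]$ with $R\asymp1$. At least $\ell/2$ further terms $g_j\xi_j$ cover $[-r,r]$ with $r\asymp\ell^{-1-\gamma}$.

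Suppose the procedure has error at most $\delta$ for all $V$. It never reads $g_n$, so it determines the sum of these terms within $\delta+|\xi_n|$. Inputs after step $k$, if there are any, are simply ignored. Lemma 5.1 gives $\delta+|\xi_n|\gtrsim\ell^{-\gamma}$. Finally, $|\xi_n|\le\|x_K-x_{ex}\|\lesssim K^{-\gamma}$, and this term can be absorbed when $C$ is large. ∎

This exponent is attained if sign and exponent bits are not counted. Indeed, when $y_\ell$ is known in advance, summing $\sum_j(y_\ell)_jq_j$ with an $S$-bit significand gives the error $O(\ell^{-\gamma}+\ell2^{-S})$.

The recurrences (2.2) store two numbers per entry, and in return they deliver every iterate. The last result compares them with procedures that have the same storage and the same task. Its constant is absolute.

**Theorem 5.2.** *Let $8\le k<n$ and $\alpha_j=\beta_j=1$ for all $j$. Suppose a deterministic entrywise procedure with $2S$ bits returns $x_1,\dots,x_k$ with relative errors at most $\delta$ for every orthogonal $Q$. Then*
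$$\delta\gtrsim\min\{k2^{-S},\,1/k\}.$$

*Proof.* For these scalars $\chi_j=1/j$ and $\phi_j^2=1/(j(j+1))$. So (2.3) gives $(y_l)_j=1-j/(l+1)$ for $j\le l$, and $\|x_l\|\le\sqrt k$ for $l\le k$.

Let $L=\lfloor k/8\rfloor$. Take first rows $g^T$ supported on $\{1,\dots,4L\}\cup\{n\}$. The first entries of $x_{4L}$ and $x_{8L}$ form the pair $\sum_{j\le4L}g_jY_j$, where
$$Y_j=(1,\;j/L)\,T,\qquad T=\begin{pmatrix}1&1\\-\frac L{4L+1}&-\frac L{8L+1}\end{pmatrix}.$$
The state after step $4L$ determines this pair within $\delta\sqrt k$. The matrix $T$ has bounded entries and $\det T\ge4/45$.

The average of $(1,j/L)^T(1,j/L)$ over $j\le2L$ has determinant at least $1/4$ and trace at most $5$. Hence $\sum_{j\le2L}g_jY_j$ covers a square $[-R,R]^2$ with $R\asymp\sqrt k$, under the constraint $\sum_{j\le2L}g_j^2\le1/4$.

Split the indices $2L+1,\dots,4L$ into $L$ consecutive pairs, and allow $g_j^2+g_{j+1}^2\le1/(4L)$ for each pair. Two consecutive rows $(1,j/L)$ have bounded entries and determinant $1/L$. So each pair contributes an arbitrary point of $[-r,r]^2$, with $r\asymp k^{-3/2}$. The entry $g_n$ normalizes the row.

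Lemma 5.1 with $d=2$ and $N=2^{2S}$ now gives $\delta\sqrt k\gtrsim k\min\{k^{-3/2},\sqrt k\,2^{-S}\}$. ∎

For $k\le2^{S/2}$, the factor $k$ in Theorem 3.1 is therefore optimal among deterministic entrywise procedures with the same storage. The constant in this comparison depends on the width of the exponent field.

## 6 Conclusion

For nearly orthonormal Lanczos vectors and small $k\bar{\mathbf u}$, the updating procedure of LSQR needs neither double precision rotations nor an assumption on $\kappa(\widehat R_k)$. Its relative error is $O(k\bar{\mathbf u})$. On the power-law model (1.3) the factor $k$ has a real effect, because a fixed share of the progress comes from small increments that rounding to nearest discards. With probability at least $0.99$, the truncated SVD accuracy $\epsilon_*$ is retained up to a constant for all right singular vectors exactly when $\bar{\mathbf u}=O(\epsilon_*^{1+1/\gamma})$.

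The results of Sections 4 and 5 isolate the update by assuming exact Lanczos data. They do not cover severely ill-posed problems, and their constants have not been optimized or measured experimentally.
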